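# Bounded Quadratic Programs with Exact Semidefinite Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** Call a compact set $F\subset\mathbb R^n$ *exact* if the convex hull of $\{(x,xx^T):x\in F\}$ is described by the Shor semidefinite constraint and finitely many linear inequalities, without additional variables. We determine all exact sets. No Slater condition is assumed, so quadratic equations, complementarity constraints and bounded integer variables are allowed. A set is exact if and only if it is a direct sum of a finite set, fans of segments, and trees of blocks glued at explicitly listed points. The blocks are unions of collinear intervals; ellipsoids, polygons and tetrahedra with non-intersecting hollows; ellipsoidal surfaces, trigonometric moment curves and the Veronese surface; and bipartite graphs and books of triangles. As an application, we determine which bounded mixed-integer boxes are exact.

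**Keywords** nonconvex quadratic programming · semidefinite programming · convex hull · rank-one generated cone

**Mathematics Subject Classification (2020)** 90C20 · 90C22 · 90C26 · 90C11 · 14P10

## 1 Introduction

Let $F\subset\mathbb R^n$ be nonempty and compact, and put
$$\mathcal C(F):=\operatorname{conv}\{(x,xx^T):x\in F\},\qquad Y(x,X):=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}.$$
We say that $F$ is *exact* if, for some polyhedron $\Pi$,
$$\mathcal C(F)=\{(x,X)\in\Pi:\ Y(x,X)\succeq0\}.$$
By the separation argument of [16, Theorem 2], this means that $F$ can be defined by finitely many quadratic inequalities, redundant ones permitted, whose Shor relaxation is tight for every quadratic objective.

Yang, Anstreicher and Burer [16] proved that a full-dimensional exact set stays exact when disjoint open ellipsoids, called *hollows*, are deleted from it. They also showed that an integer variable accompanied by free continuous variables behaves like a family of hollows. This raises the question of which sets are exact at all. An answer that covers integer variables and equations cannot assume interior points. We give the complete answer for compact sets.

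We identify $x\in\mathbb R^n$ with $(1,x)\in\mathbb R^{n+1}$ and call the first coordinate $x_0$. Spans are taken in $\mathbb R^{n+1}$. Points, lines and planes are projective, so a point may lie at infinity. A union of sets with linearly independent spans is their *direct sum*. A *block* is a set of one of four kinds.

* **(B1)** A *line set*: a finite union of collinear points and closed segments that contains a nondegenerate segment.
* **(B2)** A *hollowed body*. Start with a solid ellipsoid of dimension $d\ge2$, a convex polygon ($d=2$) or a tetrahedron ($d=3$). Delete finitely many, possibly no, pairwise disjoint open $d$-dimensional ellipsoids contained in it, leaving a set with nonempty relative interior.
* **(B3)** A *round variety*: a bounded set projectively equivalent to a sphere of dimension at least 1, to a curve $(\cos t,\sin t,\dots,\cos kt,\sin kt)$ with $k\ge2$, or to the Veronese surface $\{yy^T:y\in\mathbb R^3,\ \|y\|=1\}$.
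* **(B4)** A union of edges of a simplex that form a 2-connected bipartite graph, or a *book*, which is a union of at least two triangular faces of a simplex with a common edge.

Segments, triangles and tetrahedra without hollows, together with the blocks (B4), are called *simplicial*. The *joints* of a block are the following points and no others:

* the vertices of a simplicial block;
* the isolated point of a line set that consists of one point and one segment;
* the points on the outer boundary of a hollowed ellipsoid that lie on the boundary of every hollow;
* all points of a round variety.

Every block is a *tree*. Suppose that the spans of two trees meet exactly in $\mathbb Rp$, where $p$ belongs to both trees and is a joint of every block containing it. Then their union is again a tree, and $p$ is one of its *gluing points*.

A *fan* is a union of $k\ge2$ nondegenerate segments whose span has dimension $k+1$ and whose lines pass through a common point lying on none of the segments. This point is the *apex*. An example, with apex at infinity, is $\{e_1,\dots,e_k\}\times[0,1]$.

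**Theorem 1** *A nonempty compact set is exact if and only if it is a direct sum of finite sets, trees and fans.*

The theorem concerns the variables $(x,X)$ and finitely many linear inequalities. It says nothing about extended formulations, or about second-order-cone constraints such as those of [15]. It also places no bound on the number of inequalities needed for a finite summand.

In conic language, Theorem 1 classifies the rank-one generated cones that are defined by finitely many linear inequalities and whose rank-one locus misses a hyperplane. We know of three settings in which necessary and sufficient conditions were available. Argue, Kılınç-Karzan and Wang [2] settled the case of two inequalities. Blekherman, Sinn and Velasco [4] settled the case of equations alone, following [5, 10]. Kogan and Berman [12] settled the case of nonnegative matrices with prescribed zeros. We use the last two results in our proof. Further sufficient conditions of non-intersecting type appear in [11, 13].

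The exactness of most individual blocks is known [1, 5, 12, 15, 16]. Gluing at joints adapts Hildebrand's intertwining operation [10] to inequalities, and fans are related to perspective reformulations [9]. The main contribution here is that the list is complete.

Section 2 proves sufficiency and identifies the required inequalities. Section 3 proves necessity by induction: making one inequality tight gives a smaller exact set, and we determine every way of undoing this step. Section 4 gives counterexamples, and Section 5 treats mixed-integer sets.

## 2 Exact Representations with Hollows and Joints

Let $V$ be the span of $F$ and $N:=\dim V$. Let $K(F)$ and $L(F)$ be the convex cone and the linear space generated by $\{xx^T:x\in F\}$. Homogenizing shows that $F$ is exact if and only if $K(F)$ is the intersection of the positive semidefinite cone with a polyhedral cone.

Let $R(F)$ be the space of restrictions to $F$ of quadratic forms. It is dual to $L(F)$. Its nonnegative elements form the pointed closed cone $P(F)$ dual to $K(F)$. Elements of $R(F)$ have well-defined values on the *quadratic closure* $\overline F:=\{x:xx^T\in L(F)\}$. We call $F$ *full* if no nonzero quadratic form on $V$ vanishes on it. For $q\in P(F)$, let $Z(q)$ be its zero set in $F$.

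A *cut* of $F$ is a generator of an extreme ray of $P(F)$ that is not the square of a linear form. Positive multiples of a cut are identified.

**Lemma 1** *$F$ is exact if and only if it has finitely many cuts. In that case the following hold.*

* *(a) $F$ is the set of points of $\overline F$ at which all cuts are nonnegative. All nonempty linear sections of $F$, and all nonempty sets $Z(q)$ with $q\in P(F)$, are exact.*
* *(b) If $g$ is a cut, then $E:=Z(g)$ spans $V$ and $\dim L(E)=\dim L(F)-1$. Hence every element of $R(F)$ that vanishes on $E$ is a multiple of $g$.*
* *(c) Every cut $h$ of $E$ is the restriction of a cut $h'$ of $F$. Moreover, $g$ restricts to a cut of $Z(h')$, with zero set $Z(h)$.*

*Proof* The cone $K(F)$ contains a matrix that is positive definite on $V$. If a polyhedral cone contains such a matrix, the dual of its intersection with the semidefinite cone is the sum of the two duals [14, Theorem 20.1]. So in an exact description, $P(F)$ is generated by squares and the given inequalities, and every cut is among the latter.

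Conversely, squares and cuts always generate $P(F)$. Therefore
$$K(F)=\{Y\in L(F):\ Y\succeq0,\ g\bullet Y\ge0\text{ for all cuts }g\}.\tag{1}$$
This proves the equivalence and the first claim of (a). The cones of the other sets in (a) are intersections of $K(F)$ with subspaces.

For (b), note that $g$ is not generated by squares and the other cuts. By the same duality, omitting $g$ from (1) admits some $Y$ with $g\bullet Y<0$. Join $Y$ to a relative interior point of $K(F)$. The segment crosses $g^\perp$ at a positive definite matrix where all other cuts are positive. A neighborhood of this matrix in $g^\perp$ lies in $K(F)\cap g^\perp=K(E)$, which proves (b).

Adding $g\bullet Y=0$ to (1) gives an exact description of $E$, so $h'$ exists. The set $Z(h)=Z(h')\cap E$ spans $V$, and $L(Z(h))$ is a hyperplane in $L(Z(h'))$. Hence $g$ is extreme in $P(Z(h'))$ and is not a square there. ∎

A set is *indecomposable* if it is not a nontrivial direct sum. Every set is uniquely a direct sum of indecomposable summands, namely the components of its linear matroid. The union of the finite summands is its *finite part*. The cone $P$ of a direct sum is the product of the cones of the summands, so a direct sum is exact if and only if its summands are. Finite sets are exact because their cones are polyhedral.

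A *separation at $p$* of an indecomposable set $F$ is a pair of subspaces $V_1,V_2$, each of dimension at least 2, with
$$V_1+V_2=V,\qquad V_1\cap V_2=\mathbb Rp,\qquad F\subset V_1\cup V_2.$$
An indecomposable set with no separation is *inseparable*.

**Lemma 2** *Let $F_i$ span $V_i$ for $i=1,2$, with $V_1\cap V_2=\mathbb Rp$ and $p\in\overline{F_1}\cap\overline{F_2}$. Then $R(F_1\cup F_2)$ consists of the pairs $(q_1,q_2)\in R(F_1)\times R(F_2)$ with $q_1(p)=q_2(p)$. Such a pair is a sum of squares if both $q_i$ are. Also, $\overline{F_1\cup F_2}=\overline{F_1}\cup\overline{F_2}$.*

*Proof* Write $x=tp+v_1+v_2$, with $v_i$ in a fixed complement of $p$ in $V_i$. The form $q_1(tp+v_1)+q_2(tp+v_2)-q_1(p)t^2$ represents the pair. By completing the square in $t$, a sum of squares on $V_i$ is one square plus squares that vanish at $p$. The two leading squares combine into one, and the others extend by zero. The last claim follows from the first, because the entries of $v_1\otimes v_2$ are quadratic forms whose common zero set is $V_1\cup V_2$. ∎

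For a graph $\Gamma$ whose vertices are affinely independent points, let $\Delta(\Gamma)$ be the union of the simplices spanned by its cliques. Write $y_u$ for the barycentric coordinate of a vertex $u$, and $y_e:=y_uy_v$ for $e=uv$. We rely on two known results.

**Theorem A** ([12]; see also [3]) *Every positive semidefinite, entrywise nonnegative matrix whose nonzero off-diagonal entries lie on edges of $\Gamma$ is completely positive if and only if each 2-connected component of $\Gamma$ is bipartite, is $K_4$, or consists of triangles with a common edge.*

**Theorem B** ([4, 7]) *Let $X$ be a reduced real projective algebraic set whose real points are Zariski dense. Every quadratic form that is nonnegative on these points is a sum of squares on $X$ if and only if the irreducible components of $X$ can be ordered so that each $X_j$ has minimal degree in its span, and $X_j\cap\bigcup_{i<j}X_i$ is the intersection of the spans of $X_j$ and $\bigcup_{i<j}X_i$.*

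The varieties of minimal degree are linear spaces, quadric hypersurfaces, smooth rational normal scrolls (including curves), the Veronese surface, and cones over these [8].

**Proposition 1** *Blocks, trees and fans are exact. Their cuts are as follows.*

* *(i) A line set has one cut for each gap, including the gap through infinity. The cut vanishes at the two ends of the gap and is negative exactly on the gap.*
* *(ii) The cuts of a hollowed body are the forms defining its hollows, together with either the form defining the outer ellipsoid or the products of two distinct facet forms. A hollowed polygon may have further cuts, each with finitely many zeros.*
* *(iii) A round variety has no cuts.*
* *(iv) The cuts of a simplicial block $\Delta(\Gamma)$ are the $y_e$ for the edges $e$ of $\Gamma$, and $Z(y_e)=\Delta(\Gamma-e)$.*
* *(v) The joints of a block are the common zeros of its cuts. The cuts of a tree are the cuts of its blocks, extended by zero.*
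* *(vi) A fan has one end cut, whose zeros are the endpoints of the segments. Each segment also has two side cuts, which vanish on all the other lines and at one of its endpoints.*

*Proof* Part (iii) follows from Theorem B. For (iv), Theorem A gives an exact description by the inequalities $y_e\ge0$. Each $y_e$ is a cut because its zero set spans $V$ and determines it up to a multiple.

Segments and solid ellipsoids are exact by the S-lemma [15], and tetrahedra are exact by (iv). Now let $q$ be a cut of a polygon with edge forms $\ell_j$. It has no interior zero, since it would then be positive semidefinite.

Suppose that $q$ is nonnegative on an entire edge line $\ell_i=0$. In the chart $\ell_i=1$, it is a convex quadratic that is nonnegative on a polyhedron. Convex quadratic programming duality gives $q=\sigma+\ell_i\sum_j\lambda_j\ell_j$, with $\sigma$ a sum of squares and $\lambda\ge0$. So $q$ is a product of edge forms.

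Otherwise, all zeros of $q$ are vertices, and at each zero its derivatives along both edges are positive. Any form vanishing at these zeros is then bounded in absolute value by a multiple of $q$. By extremality, it is a multiple of $q$. Thus $q$ is determined by a set of vertices, and the polygon is exact.

By [16, Corollary 1], deleting non-intersecting hollows from a bounded full-dimensional set adds only their linearized inequalities to the hull. The explicit forms in (i) and (ii) are indefinite and are determined by their zero sets, so they are cuts. This proves (i) and (ii).

The first claim of (v) is read off from (i)–(iv). For the second, glue two trees at $p$. Their cuts vanish at $p$, so they extend by zero, and the extensions are cuts. By Lemma 2, these extensions and the squares generate all nonnegative forms on the union.

Finally, consider a fan with apex $p$. Normalize the cut $g_j$ of the $j$th segment by $g_j(p)=-1$. The end cut is $(g_j)_j$. By Lemma 2, a nonnegative form is a tuple $q_j=\sigma_j+\nu_jg_j$, where $\sigma_j$ is a sum of squares, $\nu_j\ge0$, and $c=\sigma_j(p)-\nu_j$ is independent of $j$.

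If $c<0$, subtract $|c|$ times the end cut. If $c>0$, subtract the sum of squares $(c\,\sigma_j/\sigma_j(p))_j$. The remainder is nonnegative and vanishes at $p$. On each line it therefore factors, and is a nonnegative combination of the two side cuts. The listed forms are cuts because their zero sets span $V$ and determine them. ∎

This proves sufficiency in Theorem 1. The next two lemmas collect properties of the list that are needed for necessity.

**Lemma 3** *The blocks of a tree are its maximal infinite inseparable subsets. Let $h$ be a cut of a tree that is not full, and let $B$ be the block it comes from. Then one of the following holds.*

1. *$B$ is a line set, and $Z(h)$ is the direct sum of two trees, or of a tree and a point.*
2. *$B$ is a hollowed ellipsoid, and $Z(h)$ is the tree obtained by replacing $B$ with an ellipsoidal surface of the same span.*
3. *$B=\Delta(\Gamma)$ with $\Gamma$ 2-connected, and $Z(h)$ is the tree obtained by replacing $B$ with the blocks of $\Delta(\Gamma-e)$ for some edge $e$.*

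*In a fan, the zero set of a side cut is the direct sum of a point with a segment or a fan.*

*Proof* Each block is inseparable, and an inseparable subset of a tree lies on one side of every separation. This gives the first claim. In a tree that is not full, a block of type (B2) cannot be the only block, so it has a joint. It is then a hollowed ellipsoid or is simplicial. The remaining claims follow from Proposition 1. ∎

Call a nonzero linear form $\ell$ *transversal* for an exact set $E$ if, for $\ell$ and all nearby forms, $E\cap\ker\ell$ spans $\ker\ell$ and no cut of $E$ vanishes on all of $E\cap\ker\ell$. Every element of $P(E)$ that vanishes on $E\cap\ker\ell$ is then a multiple of $\ell^2$. In particular, $\ell^2$ is extreme.

**Lemma 4** *Every tree and every fan has a transversal form. A form is transversal for a tree if it is transversal for each block and nonzero at the gluing points. For a round variety, a transversal form can be chosen to vanish at any one prescribed point of the span and to be nonzero at finitely many other prescribed points.*

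*Proof* For (B1) and (B2), take a hyperplane through a relative interior point. For a bipartite graph, take opposite signs on the two color classes. For a book, take opposite signs at the ends of the common edge. For a fan, cross each segment in its interior.

If $\ell(p)\neq0$ at a separation, then $\ker\ell=(\ker\ell\cap V_1)\oplus(\ker\ell\cap V_2)$. Together with Proposition 1(v), this proves the criterion for trees. Transversal forms on the blocks can be perturbed and rescaled to agree, and be nonzero, at the gluing points.

A round variety has a two-dimensional space of forms whose nonzero members are all transversal. For a sphere, take forms vanishing at the center. For a curve, take the span of $\cos kt$ and $\sin kt$. For the Veronese surface, every indefinite ternary quadratic form is transversal, so take the span of $y_1y_2$ and $y_1^2-y_2^2$. Some nonzero member vanishes at the prescribed point. Perturb it among the forms that vanish there. ∎

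## 3 Completeness of the List

We prove necessity by induction on $\dim L(F)$. Throughout this section, $F$ is exact, and Theorem 1 holds for all exact sets with smaller $\dim L$. We may assume that $F$ is infinite and indecomposable, and we must show that it is a tree or a fan.

Call two distinct cuts *adjacent* if their common zeros in $F$ span $V$. The cuts $g$ and $h'$ of Lemma 1(c) are adjacent.

**Lemma 5** *(a) If $S$ is finite and indecomposable with at least two points, then no square is extreme in $P(S)$.*

*(b) No nonempty family of cuts of $F$ with finite indecomposable zero sets is closed under adjacency.*

*Proof* (a) Suppose that $\ell^2$ is extreme. For every linear form $m$, we have $|\ell m|\le C\ell^2$ on $S$ for some $C$. So $\ell m$ is a multiple of $\ell^2$ on $S$. It follows that exactly one point of $S$ lies off $\ker\ell$, and this point is a direct summand.

(b) Let $\Pi$ be the polyhedral cone in $L(F)$ defined by such a family, and let $S$ be the union of its zero sets. For a member $g$, part (a) shows that the cuts of $Z(g)$ generate $P(Z(g))$. By Lemma 1(c), they are restrictions of members of the family. Hence $\Pi\cap g^\perp\subset K(Z(g))$.

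The boundary of $\Pi$ therefore lies in the pointed cone $K(S)$. In particular, $\Pi$ is not a half-space, so it is the convex hull of its boundary [14, Theorem 18.4]. Then $K(F)\subset\Pi\subset K(S)$, and $F$ is finite. ∎

### 3.1 Separable sets and sets without cuts

**Lemma 6** *If $F$ has a separation, then it is a tree or a fan.*

*Proof* Let $V_1,V_2$ be a separation at $p$, and put $F_i:=F\cap V_i$. Since $F$ is indecomposable, $F_i$ spans $V_i$. Assume that $F_1$ is infinite.

*Claim.* Let $G\subset F$ be exact, let $G_i:=G\cap V_i$ span $V_i$, and suppose that $p\notin\overline{G_1}\cap\overline{G_2}$. Then $p$ lies in the span of the finite part of each $G_i$.

Indeed, $L(G_1)\cap L(G_2)\subset\mathbb R\,pp^T$. So this intersection is zero, and $P(G)=P(G_1)\times P(G_2)$. Suppose that $p$ has a nonzero component $p_A$ in the span of an infinite summand $A$ of $G_1$. By induction and Lemma 4, $A$ has infinitely many nonproportional transversal forms $\ell$ with $\ell(p_A)\ne0$. Extending $\ell^2$ from $A$ by zero gives an extreme element of $P(G)$. It is not a square, since a linear square root would vanish on $V_2$ and yet take the value $\pm\ell(p_A)$ at $p$. Thus $G$ has infinitely many cuts, a contradiction. This proves the claim.

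If the claim applied to $G=F$, an infinite summand of $F_1$ would be a summand of $F$. Hence $p\in\overline{F_1}\cap\overline{F_2}$, and Lemma 2 applies. Moreover, $p$ lies in the span of a single summand of $F_i$. Any other summand would split off from $F$, so both $F_i$ are indecomposable.

Let $q$ be extreme in $P(F_2)$ with $q(p)=1$. Such a $q$ exists because some square is positive at $p$. For every transversal form $\ell$ of $F_1$ with $\ell(p)=1$, the pair $(\ell^2,q)$ is extreme in $P(F)$. There are infinitely many such rays, so one of them is a square, and hence so is $q$. By Lemma 5(a), $F_2$ is infinite. We have also shown that all cuts of $F_2$ are nonpositive at $p$. By symmetry, so are all cuts of $F_1$.

Suppose that $p\in F$. Then all these cuts vanish at $p$. The side cuts of a fan have no common zero in the fan, so both $F_i$ are trees. By Proposition 1(v), $F$ is a tree.

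Suppose that $p\notin F$. By Lemma 1(a), each $F_i$ has a cut $g_i$ with $g_i(p)=-1$. For any such choice, the claim applies to $G=Z((g_1,g_2))$. Since $p\notin G$, the finite part of $Z(g_i)$ has at least two points. By Proposition 1 and Lemma 3, this leaves three possibilities for $F_i$.

* *$F_i$ is a line set.* The cut of any gap not containing $p$ is positive at $p$. So there is just one gap, and $F_i$ is a segment.
* *$F_i$ is a hollowed polygon.* Then $p$ violates a product of edge forms or the cut of a hollow. These have infinite indecomposable zero sets, a contradiction.
* *$F_i$ is a fan.* Then $p$ lies on one of its lines, outside $F_i$, and violates no side cut. So $p$ is its apex.

Hence $F$ is a fan with apex $p$. ∎

From now on, $F$ is inseparable. If $N=2$, it is a line set, because it is semialgebraic by Lemma 1(a). So assume that $N\ge3$.

**Lemma 7** *If $F$ has no cuts, then it is a round variety.*

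*Proof* Let $X$ be the Zariski closure of $F$. Its real points lie in $\overline F=F$, so $X$ contains no real line. Apply Theorem B. If $X$ were reducible, the spans of its last component and of the remaining components would meet in at most a point. This contradicts inseparability, so $X$ is a variety of minimal degree.

It is not a linear space or a cone, since these contain real lines. A smooth scroll of dimension at least 2 that is not a quadric has a unique ruling. The ruling space through a real point is then real, which is also excluded.

So $X$ is a smooth quadric, a rational normal curve or the Veronese surface. A bounded quadric is an ellipsoidal surface. The other two have real points and are therefore the standard real forms. The curve has even degree because its real points miss a hyperplane. ∎

### 3.2 Undoing one cut

For a cut $g$ of $F$, put $E:=Z(g)$ and $T:=F\setminus E$. The set $E$ is not full. By Lemma 1(b),
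$$\text{every quadratic form vanishing on }E\text{ is a multiple of }g\text{ on }F.\tag{2}$$

**Lemma 8**

* *(a) $E$ is indecomposable. Hence it is finite, a tree or a fan.*
* *(b) Let $V_1,V_2$ be a separation of $E$ at $p$. There are $p_i\in V_i\setminus\mathbb Rp$ such that every $x\in T$ has the form $tp+s_1p_1+s_2p_2$ with $g(x)=s_1s_2$. In particular, $T$ misses $V_1\cup V_2$.*
* *(c) Suppose that $E$ is a tree and that the line through distinct points $a,b\in E$ meets $T$. Then the blocks of $E$ form a chain $B_1,\dots,B_r$. That is, there are distinct points $a=c_0,c_1,\dots,c_r=b$ with $c_{j-1},c_j\in B_j$, and $c_1,\dots,c_{r-1}$ are the only gluing points.*
* *(d) If $E$ is infinite, every transversal form of $E$ has a zero in $\operatorname{cl}T$. In particular, $T$ is infinite.*

*Proof* (a) Suppose that $E\subset V_1\cup V_2$, where $V=V_1\oplus V_2$, $\dim V_1\ge2$ and $V_2\neq0$. Write $x=v_1+v_2$ accordingly. By (2), $v_1\otimes v_2=g(x)A$ on $F$ for a fixed tensor $A$. Since $F$ is indecomposable, $A\ne0$. Thus $A=p_1\otimes p_2$, and $T$ lies on the line $p_1p_2$. But then $V_1$ and $V_2+\mathbb Rp_1$ separate $F$.

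(b) Apply the same tensor argument in $V/\mathbb Rp$. Here $A\ne0$ because $F$ is inseparable.

(c) By (b), no side of a separation of $E$ contains both $a$ and $b$. So at every gluing point there are exactly two branches, one containing $a$ and the other $b$, and neither $a$ nor $b$ is the gluing point.

(d) Suppose that a transversal form $\ell$ has no zero in $\operatorname{cl}T$. Then $\mu:=\inf_T\ell^2/g>0$, and $q:=\ell^2-\mu g\in P(F)$. By transversality and (2), any nonnegative summand of $q$ equals $c\ell^2-\nu g$ with $c\ge0$ and $\nu\le c\mu$. Adding the summands forces equality, so $q$ is extreme.

It is not a square. A linear square root would vanish on $E\cap\ker\ell$ and so equal $\pm\ell$. All nearby forms give cuts in the same way, and distinct hyperplanes give distinct cuts. This contradicts Lemma 1. ∎

An ellipsoidal surface has no cuts. So if such a surface spans $V$, then
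$$\text{a form that is nonnegative on it vanishes identically on it, or its zeros on it do not span }V.\tag{3}$$
In particular, a cut whose zero set is an ellipsoidal surface is adjacent to no other cut.

**Lemma 9** *Suppose that $F$ is full and $\partial Q\subset F\subset Q$, where $Q$ is a solid ellipsoid, a convex polygon or a tetrahedron. Then $F$ is a hollowed body.*

*Proof* Call a cut $h$ *inner* if it is negative somewhere on $Q$. Its minimum over $Q$ is then attained in the interior, so $h$ is convex. The set $\{h<0\}$ misses $\partial Q$, so it is an open ellipsoid in $Q$.

The set $Z(h)$ is indecomposable, contains no segment, and lies on only one quadric, which is irreducible. By induction, it is finite or is the whole surface $\{h=0\}$.

By (3), a cut adjacent to $h$ is negative somewhere on this surface, and so is inner. Its zero set is finite, again by (3). Lemma 5(b) now shows that no inner cut has a finite zero set.

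Thus the boundary of each ellipsoid $\{h<0\}$ lies in $F$ and misses all the other such ellipsoids. By connectedness, they are pairwise disjoint. By Lemma 1(a), $F$ is $Q$ with these ellipsoids deleted. Since $F$ is full, none of them is the interior of $Q$. Their closures therefore miss some point of $\partial Q$, and $F$ has interior points nearby. ∎

### 3.3 Proof of Theorem 1

By Lemma 7, we may assume that $F$ has a cut. Call a cut a *hollow cut* if its zero set is an ellipsoidal surface and it is negative inside that surface. If a hollow cut exists, then $F$ is full by Lemma 1(b).

Suppose that every cut is a hollow cut or has finitely many zeros. By (3) and Lemma 5(b), the second kind does not occur. Then $F$ is the complement of finitely many ellipsoids, which is unbounded.

So we can fix a cut $g$ that is not a hollow cut and for which $E=Z(g)$ is a tree or a fan. There are four cases.

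**Case 1: $E$ is a round variety.**

If $E$ is an ellipsoidal surface, then $F$ is full and $g$ is positive inside $E$. Lemma 9 applies. We exclude the other two possibilities using Lemma 8(d).

Let $E$ be a curve of degree $2k\ge4$. In suitable coordinates, it is the rank-one locus of a $2\times2k$ Hankel matrix $H(x)$. By (2), the vector of $2\times2$ minors is constant up to scale on $T$. Thus $H(x)$ has the same two-dimensional row space for all $x\in T$.

On the span of $T$, all these minors are consequently multiples of a single quadratic form. The complex curve contains no line or plane conic, so $T$ lies in a line $U$. By Lemma 4, some transversal form meets $U$ only at infinity, a contradiction.

Let $E$ be the Veronese surface, and view points as symmetric $3\times3$ matrices. By (2), $\operatorname{adj}x=g(x)A$ on $F$ for some $A\ne0$. Since $T$ is infinite, $A$ is singular. So all $x\in T$ have a common kernel vector $m\neq0$. For large $c$, the linear form $x_0-c\,m^Txm$ corresponds to an indefinite ternary form and is transversal. It equals 1 on $T$, a contradiction.

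**Case 2: $E$ is a tree with a block $B$ that is neither a line set nor round.**

Choose a cut $h$ of $E$ that comes from $B$, and lift it to a cut $h'$ of $F$ by Lemma 1(c). Put $E':=Z(h')$ and $E'':=E\cap E'$. By Lemma 3, $E''$ is a tree.

The set $E'$ contains the spanning tree $E''$, so it is infinite and indecomposable. It is not full, and its cut $g$ has zero set $E''$. By induction and Lemma 3, $E'$ is a tree. The cut $g$ comes from a block $B'$ of $E'$ that is either a hollowed ellipsoid or simplicial with a 2-connected graph. Note that $\emptyset\ne B'\setminus E''\subset T$.

Suppose that $B'$ is a hollowed ellipsoid. Then $E''$ has a round block with the same span. This block lies on one side of any separation of $E$, so Lemma 8(b) shows that $E$ has no separation. Then $E=B$ is simplicial, and $E''$ has no round block. This is a contradiction.

Hence $B'$ is simplicial, and $B'':=B'\cap E''$ arises by deleting an edge $ab$ of its graph. The open segment $(a,b)$ lies in $T$. By Lemma 8(c), $E$ is a chain from $a$ to $b$.

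Take a path of edges from $a$ to $b$ in $B''$. Every block of the chain contains an edge of this path. A block other than $B$ is also a block of $E''$, so it is a block of $B''$ and is simplicial. The set $B\cap E''$ contains a segment, so $B$ is simplicial as well.

Therefore $E=\Delta(\Gamma)$ for a connected graph $\Gamma$ that contains a cycle and whose vertices form a basis of $V$. Moreover, $h=y_e$ for an edge $e$, the pair $ab$ is a non-edge of $\Gamma$, and
$$E'=\Delta(\Gamma-e+ab).\tag{4}$$

Evaluate (2) on $(a,b)$. After scaling, $g=y_ay_b$, and the monomials of all other non-edges vanish on $F$. Also, $h'-y_e$ is a multiple of $g$ that vanishes on $(a,b)$, so $h'=y_e$.

The argument applies to every edge $e$ of $\Gamma$ that is not a bridge, and it always produces the same non-edge $ab$. For all such $e$, we thus have $y_e\ge0$ on $F$, and $F$ contains the complex (4).

The support of a point of $T$ is a clique of $\Gamma+ab$ containing $a$ and $b$, and $y_ay_b>0$ there. Let $c$ be another vertex of the support. If both $ac$ and $cb$ were bridges, the chain would consist of these two edges, although $\Gamma$ has a cycle. So one of them is not a bridge, and $y_c$ has the sign of $y_a$ and $y_b$. The coordinates sum to one, and therefore $F\subset\Delta(\Gamma+ab)$.

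Suppose first that some clique of $\Gamma+ab$ contains $a$, $b$ and every non-bridge of $\Gamma$. It has at least four vertices, so it remains 2-connected when $ab$ is removed. The chain then has only one block, and $\Gamma=K_N-ab$. The list of blocks forces $N=4$. By (4), $F$ contains the boundary of the tetrahedron $\Delta(K_4)$. So $F$ is full, and Lemma 9 applies.

Otherwise, the complexes (4) and $E$ cover $\Delta(\Gamma+ab)$, so $F=\Delta(\Gamma+ab)$. Positive rescalings of the coordinates $y_u$ preserve $P(F)$ and permute its finitely many cuts. These rescalings form a connected group, so each cut is a common eigenvector, and hence a monomial. By (1), every positive semidefinite nonnegative matrix supported on $\Gamma+ab$ lies in $K(F)$ and is completely positive. Theorem A shows that $F$ is a tree.

In the two remaining cases, $E$ is a fan, or a tree with at least two blocks, all of which are line sets or round.

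**Case 3: $N=3$.**

Here $E$ is a tree of two line sets or a fan of two segments. So $F$ is full, and $g$ is a product of two linear forms. We use the same letter for a linear form and its zero line.

Call a cut $\lambda\lambda'$ with infinitely many zeros a *product cut*. By Lemma 8(a), its zero set is of the same type as $E$. So $F\cap\lambda$ consists of one segment $s(\lambda)$ and possibly the point $\lambda\cap\lambda'$. That point is not interior to $s(\lambda)$. If it belongs to $F$, it is a joint of $F\cap\lambda$.

We need the following property.

$(*)$ *If $\lambda\lambda'$ is a product cut and $c\notin\lambda$ is an endpoint of $s(\lambda')$, then there is a product cut $\lambda\lambda''$, with $\lambda''$ a different line, such that $c\in s(\lambda'')$.*

To see this, note that $Z(\lambda\lambda')$ has a cut with zero set $(F\cap\lambda)\cup\{c\}$, by Proposition 1. Its lift to $F$ vanishes on $s(\lambda)$, so it has the form $\lambda\lambda''$ with $c\in\lambda''$. Since $c\notin\lambda$, we get $c\in s(\lambda'')$.

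Fix a factor $\lambda$ of $g$. In the chart $\lambda=1$, let $Q'$ be the intersection of the half-planes $\lambda'\ge0$ over all product cuts $\lambda\lambda'$. Then $F\setminus\lambda\subset Q'$. By $(*)$, another of these lines passes through each finite end of the interval $s(\lambda')\setminus\lambda$. So this interval equals $Q'\cap\lambda'$.

It follows that $Q'$ has a vertex and interior points, and that $\partial Q'\subset F$. Its projective closure $Q$ is therefore a projectively convex polygon.

Let $b$ be an endpoint of $s(\lambda)$. Since $Q'$ has a vertex, some $\lambda'$ misses $b$. Apply $(*)$ with the roles of $\lambda$ and $\lambda'$ exchanged. Then $b$ lies on a segment of $F$ that is not contained in $\lambda$, so $b\in Q$.

Hence $Q\cap\lambda$ is a nondegenerate edge of $Q$. Its two ends lie in $F$ and on lines $\lambda'$, so both are joints of $F\cap\lambda$. A line set with two joints is the segment between them.

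The remaining edges of $Q$ lie in $F$ and so miss the original line at infinity. That line cannot meet $\partial Q$ only in the relative interior of one edge, so it misses $Q$. Thus $Q$ is an ordinary convex polygon with $\partial Q\subset F\subset Q$, and Lemma 9 applies.

**Case 4: $N\ge4$.**

We refer to the segments of a fan as blocks too. By Lemma 2, $\overline E$ is the union of the round blocks and the lines of the other blocks.

*Step 1: $T$ lies in a line.* Take a separation of $E$ at $p$, put $E_i:=E\cap V_i$, and use the coordinates of Lemma 8(b). Suppose that $T$ spans the plane through $p,p_1,p_2$.

A form $q$ on $V_1$ that vanishes on $E_1$ also vanishes at $p$. Extend it by composing with a projection onto $V_1$ that maps $V_2$ to $\mathbb Rp$ and $p_2$ to 0. The extension vanishes on $E$. By (2), on $T$ we have
$$q(tp+s_1p_1)=s_1(\alpha t+\beta s_1)=\gamma s_1s_2$$
for constants $\alpha,\beta,\gamma$. Since $s_1\ne0$ on $T$ and $T$ spans the plane, all three constants are zero.

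So the line $pp_1$ lies in $\overline{E_1}$ and is the line of a block. The same holds for $pp_2$. Since $N\ge4$, there is a third block, and some separation of $E$ has both lines on one side. That side contains $T$, contrary to Lemma 8(b).

Thus $T$ is an infinite subset of a line $U$. Elements of $R(F)$ have well-defined restrictions to $U$. The nonzero form $g|_U=s_1s_2|_U$ has real roots $a,b$, which may coincide.

*Step 2: locating the roots.* Let $h$ be a quadratic form that represents a cut of $E$ coming from a line set, or a side cut if $E$ is a fan. We show that
$$h|_U\text{ is a multiple of }g|_U.\tag{5}$$

Let $h'$ be a lift to $F$, and put $T':=Z(h')\cap T$, which is nonempty. Suppose that $T'$ is finite. A form that vanishes at all but finitely many points of a tree or fan vanishes on all of it. Apply this to $g$ on the infinite summands of $Z(h')$. It shows that $T'$ lies in the finite part $S$ of $Z(h')$.

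The set $Z(h')\setminus T'$ spans $V$, so $S\setminus T'$ has the same span as $S$. Hence $S\setminus T'$ has at least two points. But it is the finite part of the zero set of $h$ in $E$, which has at most one point by Lemma 3.

So $T'$ is infinite, and $h'|_U=0$. By (2), $h-h'$ is a multiple of $g$ on $F$, which proves (5).

By (2), the roots $a,b$ lie in $\overline E$. By (5), if $E$ is a tree, each root is a point of $E$ and a joint of every block containing it. If $E$ is a fan, both roots are the apex.

*Step 3: the roots are distinct.* Suppose that $a=b$. For any separation, $s_1s_2|_U$ can have a double root only at $p$. Hence the spans of all blocks pass through the same point $p=a$.

Write $U=\operatorname{span}\{p,v\}$ with $v=\sum_Bv_B$, where $v_B$ lies in a fixed complement of $p$ in the span of $B$. For a tree, use the complements given by $x_0=0$. By Lemma 8(b), every $v_B$ is nonzero.

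Suppose that a block $B$ lies in a line. One of its cuts in Step 2 is represented by a form whose value at $p+tv$ equals its value at $p+tv_B$. This has a simple root at $t=0$, contrary to (5).

So all blocks are round. By Lemma 4, there is a transversal form $\ell$ of $E$ with $\ell(p)=1$ and $\ell(v_B)=0$ for all $B$. Then $\ell=1$ on $T$, contrary to Lemma 8(d).

*Step 4: $F$ is an even cycle.* Now $E$ is a tree. By Lemma 8(c), it is a chain through $a=c_0,\dots,c_r=b$. Each of its line sets has two joints and is therefore the segment $[c_{j-1},c_j]$.

By Lemma 4, we can construct a transversal form $\ell$ with $\ell(c_j)=\pm1$ for all $j$. The sign changes across a segment and can be chosen freely across a round block. If there is a round block, or if $r$ is even, we can arrange that $\ell(a)=\ell(b)=1$. Then $\ell=1$ on $T$, contrary to Lemma 8(d).

So $E$ is a path with an odd number $r\ge3$ of edges. Every form with alternating signs at its vertices is transversal. These forms can vanish at any point of $(a,b)$, so Lemma 8(d) gives $[a,b]\subset\operatorname{cl}T$. Since $g|_U$ changes sign at $a$ and $b$, we get $T=(a,b)$. Thus $F$ is an even cycle, which is a block of type (B4).

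This completes the induction and the proof of Theorem 1. ∎

## 4 Counterexamples

The following examples illustrate the roles of joints and of boundedness.

**Counterexample 1** Let $F:=\{x\in[-1,1]^2:x_1x_2=0\}$. It consists of two exact sets glued at a point that is not a joint. For $0<\theta<1$, put
$$q_\theta(x):=(1-x_1/\theta)^2-x_2^2.$$
On the horizontal segment, this is an extreme square. On the vertical segment, it is the cut $1-x_2^2$. Both equal 1 at the origin, so Lemma 2 shows that $q_\theta$ is a cut of $F$. Thus $F$ has infinitely many cuts.

**Counterexample 2** Consider the cone of positive semidefinite $3\times3$ matrices with nonpositive off-diagonal entries. A positive definite member $Y$ has a nonnegative inverse, so $d:=Y^{-1}\mathbf 1>0$. The matrix $\operatorname{Diag}(d)\,Y\operatorname{Diag}(d)$ is diagonally dominant. It is therefore a nonnegative combination of the matrices $e_ie_i^T$ and $(e_i-e_j)(e_i-e_j)^T$.

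By taking limits, the whole cone is rank-one generated. Its rank-one locus is a cycle of three projective segments. This cycle is not on our list, and it is unbounded in every affine chart. So the list does not extend unchanged to unbounded sets, whose classification we leave open.

## 5 Consequences for Mixed-Integer Nonconvex Quadratic Programming

For $\mathbb Z\times\mathbb R^{n_2}$, the closed lifted hull studied by Burer and Letchford [6] is given by the semidefinite constraint and one split inequality per gap [16, Theorem 3]. Theorem 1 shows how little of this survives when the variables are bounded.

**Corollary 1** *Let $S$ be a finite set with at least two points, and let $Q$ be a compact convex set of positive dimension. Then $S\times Q$ is exact if and only if $S$ is affinely independent and $Q$ is a segment.*

*Proof* Under the stated conditions, $S\times Q$ is a fan with apex at infinity.

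Conversely, suppose that $S\times Q$ is exact. The slices $\{s\}\times Q$ are inseparable, and their spans share a point at infinity. So $S\times Q$ is indecomposable, and it is a tree or a fan.

In a tree, the spans of distinct blocks share no point at infinity. All slices would therefore lie in one block. But $S\times Q$ is disconnected and has empty relative interior, and no block has both properties. Hence $S\times Q$ is a fan whose segments are the slices, which gives the stated conditions. ∎

**Corollary 2** *Let $u_1,\dots,u_{n_1}$ be positive integers. The mixed-integer box*
$$\{0,\dots,u_1\}\times\dots\times\{0,\dots,u_{n_1}\}\times[0,1]^{n_2}$$
*is exact if and only if $n_2=0$, or $n_1=0$ and $n_2\le2$, or $n_1=n_2=u_1=1$.*

*Proof* If $n_2=0$, the set is finite. If $n_1=0$ and $n_2\ge1$, it is inseparable, and it is a block only for $n_2\le2$. In all other cases, Corollary 1 applies. ∎

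For example, no finite family of linear inequalities makes the semidefinite relaxation of $\{0,1,2\}\times[0,1]$, or of $\{0,1\}\times[0,1]^2$, tight for all quadratic objectives.
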